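# On the Price of Locality in Coloring Unit Disk Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Assigning frequencies or time slots in a wireless network amounts to coloring a unit disk graph, and the number of colors is usually measured against the clique number $\omega$. We show that in this measure, locality is asymptotically free. Let $c^*$ be the infimum of all $c$ such that every unit disk graph has a coloring with $c\omega+O(1)$ colors. For every fixed $\varepsilon>0$, a deterministic distributed algorithm with unbounded messages finds a coloring with $(c^*+\varepsilon)\omega+O_\varepsilon(1)$ colors in $O(\log^* n)$ rounds, using neither coordinates nor distances. The additive constant is not explicit. For large $\omega$, the algorithm uses fewer than $2.155\,\omega$ colors, whereas the best previous bound for this running time was $5.675\,\omega+1$.

Measured against the chromatic number $\chi$, locality has a price, even if $\chi$ is arbitrarily large and coordinates are known. On unit disk graphs, some fixed approximation ratio $1+\gamma$ requires $\Omega(n/\chi)$ rounds. On quasi unit ball graphs in $\mathbb R^d$ with a small enough inner radius, ratio $d+1-\varepsilon$ requires $\Omega((n/\chi)^{1/d})$ rounds, while ratio $d+1$ takes constant time.

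**Categories and Subject Descriptors:** F.2.2 (nonnumerical algorithms), G.2.2 (graph theory)

**General Terms:** Algorithms, Theory

**Keywords:** bounded growth, clique number, coloring, distributed algorithms, locality, network decomposition, unit disk graphs

## 1. INTRODUCTION

Nearby radios must not use the same channel, and channels are scarce. In a network without central control, each node has to choose its channel from what it can learn about its surroundings. How many channels are lost because nobody sees the whole network?

Kuhn, Moscibroda, and Wattenhofer [14] gave two general tools for networks of bounded growth. The first is a network decomposition with constant diameter and a constant number of cluster colors. Applied to coloring, it spends a separate palette on each cluster color and so loses a constant factor. The second is to average over all placements of a grid. This spreads the effect of cluster boundaries evenly, but the outcome is a fractional solution.

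This paper shows that on unit disk graphs, averaging can be carried out with integral colors at almost no loss. It also shows that on other graphs of bounded growth, the loss of the first tool is unavoidable.

### 1.1 Model

In a *unit disk graph* (UDG), the nodes are points in the Euclidean plane, and two nodes are adjacent exactly when their distance is at most 1. Several nodes may share a position. In a *$\lambda$-quasi unit ball graph*, the nodes are points in $\mathbb R^d$. Nodes at distance at most $\lambda$ are adjacent, nodes at distance more than 1 are not, and the remaining pairs are arbitrary [15].

We write $\omega(A)$ for the clique number of the subgraph induced by a node set $A$. The clique number and chromatic number of the whole network are $\omega$ and $\chi$. The set of nodes within $r$ hops of $v$ is $N^r[v]$. In a UDG, $N^r[v]$ is covered by $9r^2$ cliques for $r\ge1$ (use squares of side $2/3$), and $N^1[v]$ is covered by six cliques (use sectors of $60^\circ$).

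Communication is synchronous, and neither message size nor local computation is restricted. The $n$ nodes have distinct identifiers from a known range of size polynomial in $n$. Unless stated otherwise, they have no geometric information. An algorithm *uses $q$ colors* if it outputs a proper coloring with positive integers that are at most $q$.

### 1.2 Results

Let $c^*$ be the infimum of all $c$ for which there is an $a$ such that $\chi\le c\omega+a$ holds in every UDG. No algorithm can have a smaller leading constant, whatever its running time and knowledge.

Our main result, in Section 4, is that a local algorithm comes arbitrarily close. For every fixed $\varepsilon>0$, it uses $(c^*+\varepsilon)\omega+O_\varepsilon(1)$ colors and runs in $O(\log^* n)$ rounds, which is optimal. With coordinates, it runs in constant time. The value of $c^*$ is unknown, and the algorithm does not need it. It automatically matches every linear bound that holds for all induced subgraphs of its input. For example, it colors perfect UDGs with $(1+\varepsilon)\chi+O_\varepsilon(1)$ colors.

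The algorithm rests on a splitting theorem, proved in Section 3. It removes a prescribed fraction from all large cliques of a region at once. The proof uses compactness, so we obtain no explicit additive constant and claim no improvement for small $\omega$.

Section 5 shows that the bound in terms of $\omega$ cannot be replaced by $(1+\varepsilon)\chi$. There is a $\gamma>0$ such that $(1+\gamma)\chi$ colors require $\Omega(n/\chi)$ rounds on UDGs. Furthermore, for all $d$ and $\varepsilon$ there is a $\lambda>0$ such that $(d+1-\varepsilon)\chi$ colors require $\Omega((n/\chi)^{1/d})$ rounds on $\lambda$-quasi unit ball graphs. This matches the ratio $d+1$ of network decomposition. Both bounds hold for arbitrarily large $\chi$ and for randomized algorithms with small constant error that know all coordinates.

Section 2 reviews earlier work, and Section 6 lists what remains open.

## 2. RELATED WORK

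The $O(\log^* n)$ algorithms of [14] use distances between neighbors. Schneider and Wattenhofer [22] removed this assumption. They compute a maximal independent set (MIS) and a $(\Delta+1)$-coloring of a UDG deterministically in $O(\log^* n)$ rounds, which gives $6\omega$ colors. Coloring a ring with $O(1)$ colors takes $\Omega(\log^* n)$ rounds [16].

The closest work is by Esperet, Julliot, and de Mesmay [4]. They obtain $5.675\,\omega+1$ colors in $O(\log^* n)$ rounds. With coordinates, they obtain $4\omega$ colors in constant time, and also a fractional coloring of weight $2.156\,\omega$. Their Questions 1.4 and 1.6 ask for the least $c$ such that $c\omega$ colors can be achieved in $O(\log^* n)$ and in $O(\log n)$ rounds. We show that if an additive constant is allowed, the infimum is $c^*$ in both cases.

For UDGs, Peeters [21] proved $\chi\le3\omega-2$, and there are infinite families with $\chi\ge\frac32\omega$ [18]. A UDG inside a strip of width $\sqrt3/2$ has $\chi=\omega$ [8]. By shifting such strips, Gerke and McDiarmid [7] bounded the fractional chromatic number by $(1+2/\sqrt3)\omega$. Da Fonseca and Dutta [6] recently gave a sequential 2.05-approximation of $\chi$.

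With coordinates, $3\chi$ colors can be achieved in constant time (see [4, Theorem 1.1]). Interval graphs admit a $(1+\varepsilon)$-approximation in $O(\varepsilon^{-1}\log^* n)$ rounds when $\chi\ge2/\varepsilon$ [9]. Our Theorem 5.3 shows that this does not extend to UDGs. For general graphs and fixed $\chi$, nearly tight bounds on approximate coloring are given in [3]. Our lower bounds use the same indistinguishability principle, which goes back to [16]. The difference is that $\chi$ tends to infinity while the growth bound stays fixed.

We borrow several other ideas:

- Covering all independent sets by a few sparse sets is the container method [1, 13].
- Weak limits of independent sets in graphons are studied in [10].
- Our partitions are those of [2], analyzed as in [5].
- Encoding inequalities by small displacements of grid points is due to Marx [20].

## 3. SPLITTING CLIQUES

Suppose that we want to split a UDG into two parts of clique number about $\omega/2$. A random split does not work. Place $2\omega$ points evenly on a circle of diameter slightly more than 1, so that only antipodal points are non-adjacent. A random half meets three quarters of the antipodal pairs, and so its clique number is about $3\omega/4$. The remedy in this example is to keep antipodal points together. We will see that grouping non-adjacent pairs by their direction works in general.

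Call a pair of distinct non-adjacent nodes a *non-edge*. The first step uses no geometry. It replaces the cliques, of which there may be exponentially many, by a bounded number of sets with few non-edges.

We need one fact about graph limits. Given a graph with $n$ numbered nodes, divide $[0,1]$ into $n$ equal intervals, one per node. Let $W_n:[0,1]^2\to\{0,1\}$ be the indicator function of the non-edges. Every sequence of graphs with $n\to\infty$ has a subsequence that can be numbered so that
$$\sup_{I,I'\subseteq[0,1]}\Big|\int_{I\times I'}(W_n-W)\Big|\longrightarrow0 \tag{1}$$
for some symmetric measurable $W:[0,1]^2\to[0,1]$. The supremum is over measurable sets [17, Theorems 9.23 and 11.59].

**Lemma 3.1.** *Let $\delta>0$, and consider a sequence of graphs with $n\to\infty$. There are an integer $s$ and an infinite subsequence in which each graph has node sets $C_1,\dots,C_s$ such that*

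*(a) each $C_i$ contains $o(n^2)$ non-edges, and*

*(b) every clique $K$ satisfies $|K\setminus C_i|\le\delta n$ for some $i$.*

*Proof.* Pass to a subsequence satisfying (1). The set $\mathcal B=\{g\in L^2[0,1]:0\le g\le1\}$ is compact and metrizable in the weak topology. The form
$$q(g)=\iint g(x)W(x,y)g(y)\,dx\,dy$$
is weakly continuous on $\mathcal B$, because $W$ defines a compact operator. Hence $\mathcal Z=\{g\in\mathcal B:q(g)=0\}$ is weakly compact.

For $g\in\mathcal Z$, let $I_g=\{x:g(x)>0\}$. Then $W$ vanishes almost everywhere on $I_g\times I_g$. The set
$$O_g=\Big\{h\in\mathcal B:\int_{[0,1]\setminus I_g}h<\delta/2\Big\}$$
is weakly open and contains $g$. Choose $g_1,\dots,g_s\in\mathcal Z$ such that the sets $O_{g_i}$ cover $\mathcal Z$. Let $C_i$ consist of the nodes that have at least half of their interval in $I_{g_i}$.

The number of non-edges in $C_i$ is at most $4n^2\int_{I_{g_i}\times I_{g_i}}W_n$. By (1), this is $o(n^2)$, which proves (a).

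For a clique $K$, let $h_K$ be the indicator function of the union of its intervals. If $h_K\in O_{g_i}$, then $|K\setminus C_i|\le\delta n$. Suppose that infinitely many graphs have a clique $K$ with $h_K$ outside all $O_{g_i}$. A subsequence of these functions has a weak limit $h$, which is also outside all $O_{g_i}$. A clique contains no non-edge, so (1) gives $q(h_K)\to0$. Thus $h\in\mathcal Z$, a contradiction. Discarding finitely many graphs gives (b). $\square$

The second step is geometric. If a set has few non-edges at each node, then each end of a non-edge is almost extreme in the direction of that non-edge. Few nodes can be almost extreme in two separated directions.

**Lemma 3.2.** *Let $U$ be a set of $n$ nodes of a UDG, and let $1\le m\le n$ be an integer. Let $C_1,\dots,C_s\subseteq U$ be such that every node of $C_i$ has at most $k$ non-neighbors in $C_i$. Then there are a set $X$ with $|X|\le2^{s+2}km$ and a partition of $U\setminus X$ into blocks of size at most $n/m$ such that every non-edge inside any $C_i\setminus X$ lies within one block.*

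*Proof.* Call a non-edge *relevant* if it lies inside some $C_i$. If there is none, use singleton blocks. The *type* of a node $p$ is $\{i:p\in C_i\}$. For a unit vector $e$, let $\operatorname{rank}_e(p)$ be the number of nodes $x$ of the same type as $p$ with $\langle x-p,e\rangle\ge0$.

Let $pq$ be a non-edge inside $C_i$. We call $e=(p-q)/|p-q|$ a *direction of $p$*. Every node $x$ counted by $\operatorname{rank}_e(p)$ belongs to $C_i$ and satisfies $\langle x-q,e\rangle\ge|p-q|>1$. It is therefore a non-neighbor of $q$. Hence
$$\operatorname{rank}_e(p)\le k\quad\text{for every direction $e$ of $p$.} \tag{2}$$

For each node $p$ that has a direction, choose one and let $\theta(p)\in[0,\pi)$ be its angle modulo $\pi$. Sort these angles, with multiplicity. Select the first one and then every $\lceil n/m\rceil$-th one. This defines at most $m$ lines through the origin, which cut the plane into open sectors. Each pair of opposite sectors contains at most $n/m$ of the chosen directions.

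Let $X$ consist of the nodes $p$ with $\operatorname{rank}_e(p)\le2k$ for some unit vector $e$ on a selected line. For a fixed vector and a fixed type, there are at most $2k$ such nodes, since the lowest of them counts all the others. Thus $|X|\le2m\cdot2^s\cdot2k$.

We claim that all directions of a node $p\notin X$ lie in one sector. By (2), none of them lies on a selected line. Suppose that two directions $e,e'$ lie in different sectors. Then some selected line contains a vector $f=te+(1-t)e'$ with $0<t<1$. If $\langle x-p,f\rangle\ge0$, then $\langle x-p,e\rangle\ge0$ or $\langle x-p,e'\rangle\ge0$. By (2), at most $2k$ nodes $x$ of the type of $p$ have $\langle x-p,f\rangle\ge0$. If $f\ne0$, this gives $\operatorname{rank}_{f/|f|}(p)\le2k$. If $f=0$, the whole type has at most $2k$ nodes. In both cases $p\in X$, which proves the claim.

For each pair of opposite sectors, form a block from the nodes outside $X$ whose directions lie in this pair. Nodes outside $X$ that have no direction become singleton blocks. A relevant non-edge gives opposite directions to its two ends. If both ends are outside $X$, they are therefore in the same block. $\square$

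Inside each $C_i\setminus X$, the clique number is now a sum over blocks. Sampling whole blocks therefore has the effect that sampling single nodes did not have.

**Theorem 3.3.** *For every $\delta>0$ and every integer $w$, there is an $n_0$ with the following property. Let $U$ be a set of $n$ nodes of a UDG, let $A_1,\dots,A_w\subseteq U$, and let $\rho\in[0,1]$. Then there is a set $Q\subseteq U$ such that for all $j$,*
$$\omega(A_j\cap Q)\le\rho\,\omega(A_j)+\delta n+n_0,$$
$$\omega(A_j\setminus Q)\le(1-\rho)\,\omega(A_j)+\delta n+n_0.$$

*Proof.* It suffices to prove the inequalities without the term $n_0$ for all sufficiently large $n$. Suppose that there is a sequence of counterexamples with $n\to\infty$. Apply Lemma 3.1 with $\delta/4$.

Choose an integer $k\ge1$ with $k=o(n)$ such that each $C_i$ has at most $k^2$ non-edges. Remove from each $C_i$ the at most $2k$ nodes that have more than $k$ non-neighbors in it. Fix an integer $m>sw/\delta^2$, apply Lemma 3.2, and remove $X$ from each $C_i$ as well. Since $s$ and $m$ are fixed, only $o(n)$ nodes have been removed. Every clique now lies in some $C_i$, except for at most $\delta n/4+o(n)$ nodes.

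Put each block into $Q$ independently with probability $\rho$. Nodes of $C_i$ in different blocks are adjacent, so
$$\omega(C_i\cap A_j\cap Q)=\sum_{\text{blocks }B\subseteq Q}\omega(C_i\cap A_j\cap B).$$
This sum has mean $\rho\,\omega(C_i\cap A_j)$ and variance at most $\frac14\sum_B|B|^2\le n^2/(4m)$. By Chebyshev's inequality, it deviates from its mean by more than $\delta n/2$ with probability at most $1/(\delta^2m)$. Hence there is a $Q$ for which none of the $sw$ sums deviates by more than $\delta n/2$.

The quantity $\omega((C_i\cap A_j)\setminus Q)$ is the sum over the remaining blocks. It is therefore within $\delta n/2$ of $(1-\rho)\omega(C_i\cap A_j)$. Both inequalities thus hold with error $3\delta n/4+o(n)$, which is a contradiction. $\square$

## 4. COLORING UNIT DISK GRAPHS

The algorithm works in stages, each with its own partition into clusters and its own palette. In a stage, every cluster uses Theorem 3.3 to select a thin layer of uncolored nodes, and it colors this layer optimally. No progress is made near cluster boundaries. Since the boundaries move, each place misses only a small fraction of the stages.

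Fix $\beta\le1/20$ such that $1/\beta$ is an integer. All constants in this section may depend on $\beta$.

### 4.1 Shifting without Coordinates

Compute an MIS $S$ in $O(\log^* n)$ rounds [22]. For $x\in S$, let $A_x=N^2[x]$. If $v$ belongs to a clique and $x\in S\cap N^1[v]$, then the clique lies in $A_x$. We call $x$ *safe* in a partition if $N^5[x]$ lies within one cluster.

The following lemma takes the place of the set of all grids in [14].

**Lemma 4.1.** *There are constants $R$ and $L$, with $\beta L$ an integer, such that $L$ partitions $\mathcal P_1,\dots,\mathcal P_L$ of the nodes with the following properties can be computed in $O(\log^* n)$ rounds. Every cluster lies within $R$ hops of a leader, and every $x\in S$ is safe in all but at most $\beta^2L$ of the partitions.*

*Proof.* Choose a multiple $J$ of $1/\beta$ with $\ln(900J^2)\le\beta^2J$, and set $R=10J$. The graph that joins nodes of $S$ at most $2R$ hops apart has constant degree. By [16], we can give its nodes labels from a set of constant size $\Lambda$ in $O(\log^* n)$ rounds, with different labels on adjacent nodes.

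We define one partition for each $j\in\{1,\dots,J\}$ and each ordering of the labels, so $L=J\cdot\Lambda!$. In this partition, the leader of a node $v$ is the node of $S\cap N^{10j-5}[v]$ whose label comes first.

Fix $x\in S$, and let $b_j=|S\cap N^{10j}[x]|$. These $b_j$ nodes have distinct labels. If the first of them lies in $N^{10(j-1)}[x]$, then all nodes of $N^5[x]$ choose it, and $x$ is safe. The fraction of partitions in which $x$ is unsafe is thus at most
$$\frac1J\sum_{j=1}^J\Big(1-\frac{b_{j-1}}{b_j}\Big)\le\frac1J\sum_{j=1}^J\ln\frac{b_j}{b_{j-1}}=\frac{\ln b_J}{J}\le\beta^2,$$
where we used $b_0=1$ and $b_J\le9R^2$. $\square$

Only the MIS and the labels take more than constant time. With coordinates, the MIS is obtained in constant time from a grid with cells of diameter 1 [14]. A node of $S$ can then use the coordinates of its cell, modulo a large constant, as its label.

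### 4.2 Basic Algorithm

A node $v$ is *inner* in a partition if $N^3[v]$ lies in its cluster. Let $U$ be the set of uncolored nodes, let $Y$ be a cluster, and let $\rho\in[0,1]$. The *error* of a set $Q\subseteq U\cap Y$ at rate $\rho$ is the least $E'\ge0$ such that
$$\omega(A_x\cap Q)\le\rho\,\omega(A_x\cap U)+E',$$
$$\omega((A_x\cap U)\setminus Q)\le(1-\rho)\,\omega(A_x\cap U)+E'$$
for all $x\in S$ with $A_x\subseteq Y$. The error depends only on the graph. A leader can therefore minimize it by exhaustive search, without knowing any positions. Let $L'=(1-\beta)L$.

**Algorithm 1** Coloring by Layers

```
1: compute S and the partitions of Lemma 4.1;  U := all nodes
2: for i := 1 to L' do
3:    for all clusters Y of partition i, in parallel do
4:       choose Q ⊆ U ∩ Y of minimum error at rate 1/(L − i + 1)
5:       color the inner nodes of Q optimally, using palette i
6:       remove these nodes from U
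7: color the rest of U greedily, using a final palette
```

Inner nodes of different clusters are not adjacent, so line 5 creates no conflicts. Each stage takes $O(R)$ rounds.

For line 7, each remaining node $v$ is assigned to a node of $S\cap N^1[v]$. The labels take turns, and each node of $S$ colors its assigned nodes greedily. Nodes of $S$ with equal labels are more than three hops apart. This step therefore creates no conflicts and takes constant time.

Let $Q_i$ be the set colored in stage $i$, and let $U^*$ be the set colored in line 7.

**Lemma 4.2.** *There is a number $\kappa$ with $L\kappa\le(1+3\beta)\omega+O(1)$ such that $\omega(Q_i)\le\kappa$ for all $i$ and $\omega(U^*)\le\beta L\kappa$.*

*Proof.* A cluster has at most $9R^2\omega$ nodes, and at most $9R^2$ of them are in $S$. Apply Theorem 3.3 with $w=9R^2$ and $\delta=\beta/(9R^2L^2)$. Every set chosen in line 4 then has error at most
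$$E=\beta\omega/L^2+n_0.$$

Fix $x\in S$. Let $a_i$ be the value of $\omega(A_x\cap U)$ after $i-1$ stages, and let $\rho_i=1/(L-i+1)$. We always have $a_{i+1}\le a_i$. If $x$ is safe in $\mathcal P_i$, then all nodes of $A_x$ are inner nodes of one cluster, and
$$a_{i+1}\le(1-\rho_i)a_i+E.$$

The product of $1-\rho_j$ over all $j<i$ is $(L-i+1)/L$. Omitting the factor of a stage $j\le L'$ multiplies this product by
$$1+\frac1{L-j}\le1+\frac1{\beta L}.$$
At most $\beta^2L$ stages are unsafe for $x$. Hence, for $i\le L'+1$,
$$a_i\le e^\beta\omega\,\frac{L-i+1}{L}+(i-1)E. \tag{3}$$

Set $\kappa=e^\beta\omega/L+LE$. Then $L\kappa=(e^\beta+\beta)\omega+L^2n_0\le(1+3\beta)\omega+O(1)$.

Let $K$ be a nonempty clique in $Q_i$. Take $v\in K$ and $x\in S\cap N^1[v]$. Then $K\subseteq A_x\subseteq N^3[v]$, and $A_x$ lies in one cluster because $v$ is inner. By (3), $|K|\le\rho_ia_i+E\le\kappa$.

Every clique of $U^*$ also lies in some $A_x$. Inequality (3) with $i=L'+1$ bounds its size by $e^\beta\beta\omega+LE$. This is at most $\beta L\kappa$, since $\beta L\ge1$. $\square$

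### 4.3 The Number of Colors

The nodes do not know $\omega$, so we interleave the palettes. Write the positive integers row by row into a table with
$$M=L'+6\beta L=(1+5\beta)L$$
columns. Palette $i$ is column $i$, and the final palette consists of the last $6\beta L$ columns. Each palette is used in increasing order. This completes the algorithm and gives the main theorem.

**Theorem 4.3.** *For every $\varepsilon\in(0,1]$, there are a constant $C_\varepsilon$ and a deterministic algorithm that colors every unit disk graph $G$ in $O_\varepsilon(\log^* n)$ rounds, without geometric information, with the following guarantee. Suppose that $c\in[1,3]$ and $a\ge0$ satisfy $\chi(H)\le c\,\omega(H)+a$ for all induced subgraphs $H$ of $G$. Then the algorithm uses at most*
$$(1+\varepsilon)\,c\,\omega(G)+C_\varepsilon(a+1)$$
*colors. It does not need to know $c$, $a$, or $\omega(G)$. With coordinates, it takes $O_\varepsilon(1)$ rounds.*

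*Proof.* Run Algorithm 1 with $\beta\le\varepsilon/20$. We have already shown that the coloring is proper and bounded the running time.

By Lemma 4.2, line 5 uses at most $c\kappa+a$ rows of the table. Every closed neighborhood is covered by six cliques, so line 7 uses at most $6\omega(U^*)\le6\beta L\kappa$ colors. These fit into $\lceil\kappa\rceil$ rows. The largest color is therefore at most
$$M(c\kappa+a+1)\le(1+5\beta)(1+3\beta)\,c\,\omega+O(a+1).$$
Finally, $(1+5\beta)(1+3\beta)\le1+\varepsilon$. $\square$

Induced subgraphs of UDGs are UDGs, and $c=3$, $a=0$ is always valid [21]. Taking $c$ close to $c^*$, or $c=1$ for perfect graphs, gives the following.

**Corollary 4.4.** *For every $\varepsilon>0$, unit disk graphs can be colored with $(c^*+\varepsilon)\omega+O_\varepsilon(1)$ colors in $O_\varepsilon(\log^* n)$ rounds. Perfect unit disk graphs can be colored with $(1+\varepsilon)\chi+O_\varepsilon(1)$ colors in the same time.*

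The constant $c^*$ cannot be lowered, by its definition. Without coordinates, the running time cannot be lowered either. Long rings are UDGs with $\omega=2$, so the bound of [16] applies.

To attach a number to the guarantee, we apply the shifted strips of Gerke and McDiarmid [7] to the layers $Q_i$. The strips appear only in the analysis.

**Corollary 4.5.** *For small enough $\varepsilon$, the algorithm of Theorem 4.3 uses fewer than $2.155\,\omega$ colors on all unit disk graphs with sufficiently large $\omega$.*

*Proof.* Let $h=\sqrt3/2$. Since $1+1/h<2.155$, it suffices to show that $c^*\le1+1/h$. For $j\in\mathbb Z$, let $\Sigma_j$ be the strip $jh/L'\le y<jh/L'+h$. The strips with $j\equiv i\pmod{L'}$ tile the plane, and we use them to partition $Q_i$. By [8], each piece $Q_i\cap\Sigma_j$ can be colored with at most $\kappa$ colors.

Strips whose indices differ by at least $M'=\lceil(1+1/h)L'\rceil$ have no edges between them. We can therefore choose the palette of a piece according to $j$ modulo $M'$. Together with $U^*$, this gives
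$$\chi\le(M'+6\beta L)\kappa\le(1+1/h+7\beta)(1+3\beta)\omega+O(1).$$
Now let $\beta\to0$. $\square$

## 5. LOWER BOUNDS

The previous section spreads the cost of cluster boundaries over many layers. One might hope that this also yields $(1+\varepsilon)\chi$ colors when $\chi$ is large. It does not, because optimal colorings can be so rigid that there is no gradual transition between them.

Both constructions of this section use the following standard observation.

**Lemma 5.1.** *Let $G$ be a graph with no $q$-coloring. Let $V_1,\dots,V_t$ be node sets such that every node and every edge of $G$ lies within one of them. Suppose that each $V_i$ has the same $(T+1)$-neighborhood, including identifiers and coordinates, in a graph $G_i$ with the same number of nodes as $G$. Then every randomized $T$-round algorithm fails to $q$-color some $G_i$ with probability at least $1/t$.*

*Proof.* The output on $V_i$ has the same distribution in $G$ and in $G_i$. If every failure probability were below $1/t$, a union bound would give a $q$-coloring of $G$. $\square$

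### 5.1 Unit Disk Graphs

We build a long band that has two kinds of optimal colorings, corresponding to the two 2-colorings of a bipartite expander.

There is an $h_0>0$ such that for infinitely many $N$, some bipartite 3-regular graph $B$ on $[N]=\{1,\dots,N\}$ has at least $h_0|Z|$ edges leaving every set $Z$ of size at most $N/2$. This follows, for instance, from [19]. Split the edges of $B$ into three perfect matchings and number the edges of each matching from 1 to $N/2$. For $u\in[N]$, let $\sigma(u)\in\{0,1\}$ be the side of $u$, and let $e_j(u)$ be the number of its edge in the $j$-th matching.

Let $\ell$ be a positive multiple of 18. We draw the following directed *tracks* in the integer grid. Each track carries a function on $[N]$.

- The *bottom line* $y=2$ and the *top line* $y=8$ run from $x=0$ to $x=\ell$. Both carry $\sigma$.
- Two *end segments*, at $x=0$ and $x=\ell$, run from $y=2$ to $y=8$. Both carry $\sigma$.
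- For each $o\in\{0,18,\dots,\ell-18\}$, the boundary of $[o+2,o+16]\times[4,10]$ is a *wide loop*. It carries the identity $u\mapsto u$.
- For each such $o$ and $j=1,2,3$, the boundary of $[o+4j,o+4j+2]\times[0,6]$ is a *narrow loop*. It carries $e_j$.

Loops are directed counterclockwise. The wide loop crosses the top line. Each narrow loop crosses the wide loop and the bottom line.

A *site* is a grid point on a track. Let $\eta=1/(100N^2)$. For each site $g$ and each $u\in[N]$, place a node $(g,u)$ at
$$(1+\eta/2)\,g+\eta\,\big(z_1(u)\,d_1+z_2(u)\,d_2\big).$$
Here $d_1$ and $z_1$ are the unit direction and the function of the horizontal track edges at $g$, and $d_2$ and $z_2$ are those of the vertical ones. A term is omitted if there are no such edges. The *value* of $(g,u)$ on a track with function $z$ is $z(u)$.

Each site is a clique. All track segments have endpoints with even coordinates, so sites at grid distance 1 are joined by a track edge. There are no edges between any other two sites.

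Consider a track edge from $g$ to $g'$, and nodes at these sites with values $z$ and $z'$. Their displacement is $1+\eta/2+\eta(z'-z)$ along the edge and at most $2\eta N$ across it. Since $(1-\eta/2)^2+4\eta^2N^2\le1$,
$$\text{the two nodes are non-adjacent if and only if } z\le z'. \tag{4}$$

Call this graph $G_{00}$. By (4), giving color $u$ to every node $(g,u)$ is proper. Hence $G_{00}$ has $\chi=\omega=N$.

To *flip* a site of the bottom line means to replace its horizontal function $\sigma$ by $1-\sigma$. Let $G_{01}$ be obtained by flipping $(\ell,2)$, and let $G_{11}$ be obtained by flipping both $(0,2)$ and $(\ell,2)$.

Flipping any other site of the bottom line only permutes the positions of its nodes. Indeed, the sides of $B$ have equal size, and the two vertices with the same value of $e_j$ lie on opposite sides. So $G_{11}$ is isomorphic to the graph in which the whole bottom line is flipped. By (4), it also has $\chi=\omega=N$.

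**Lemma 5.2.** *There is an absolute constant $\gamma>0$ such that $G_{01}$ cannot be colored with $(1+\gamma)N$ colors.*

*Proof.* Suppose that $G_{01}$ is colored from a palette of size $N+D$. Each site misses exactly $D$ colors. The *state* of a color at a site of a track is the value of its node there, or "absent."

Consider one edge of a line or an end segment. At each of its two sites, exactly $N/2$ colors have state 1. By (4), no color changes from 1 to 0. At most $D$ colors change from 1 to absent, so at most $D$ change from 0 to 1. In total, at most $3D$ colors change state along this edge.

Let $a(x)$ be the number of colors that are present at both $(x,2)$ and $(x,8)$ and have different values on the two lines. Each end segment has six edges, so
$$a(0)\le18D,\qquad a(\ell)\ge N-18D,\qquad|a(x+1)-a(x)|\le6D. \tag{5}$$

Fix $o\in\{0,18,\dots,\ell-18\}$. Call a color *regular* if it is present at all sites with $o\le x\le o+18$ and keeps its state on both lines in this range. The range has at most 209 sites and 36 line edges. Hence at most $317D$ colors are irregular.

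By (4), the value of a regular color never decreases around a loop, so it is constant on each loop. Name each regular color by its value $u$ on the wide loop. Different regular colors have different names, and at most $317D$ vertices of $B$ are not names.

At every site $g$ of the wide loop, the color named $u$ occupies the node $(g,u)$. The crossings show that it has value $\sigma(u)$ on the top line and value $e_j(u)$ on the $j$-th narrow loop. Let $\tau(u)$ be its value on the bottom line.

Suppose that two names $u,u'$ are joined in the $j$-th matching. Where the $j$-th narrow loop crosses the bottom line, these colors occupy the only two nodes with loop value $e_j(u)$. These nodes have different values on the bottom line. Thus $\tau(u)\ne\tau(u')$, and of course $\sigma(u)\ne\sigma(u')$. Consequently, $B$ has no edge between the sets of names
$$Z=\{u:\tau(u)\ne\sigma(u)\}\quad\text{and}\quad Z'=\{u:\tau(u)=\sigma(u)\}.$$

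All edges that leave the smaller of these sets end at vertices that are not names. By expansion, the smaller set has at most $951D/h_0$ elements. We also have $|Z|+|Z'|\ge N-317D$ and $|Z|\le a(o)\le|Z|+317D$. With $C=317+951/h_0$, it follows that
$$a(o)\le CD\quad\text{or}\quad a(o)\ge N-CD. \tag{6}$$

Let $\gamma=1/(2C+109)$ and suppose that $D\le\gamma N$. By (5), the first case of (6) holds for $o=0$, and $a$ changes by at most $108D$ from $o$ to $o+18$. So the first case holds for every $o$. This gives $a(\ell)\le(C+108)D<N-18D$, contradicting (5). $\square$

**Theorem 5.3.** *There is a $\gamma>0$ such that for infinitely many $N$, and for infinitely many $n$ for each such $N$, the following holds. Every randomized algorithm that colors each $n$-node unit disk graph with $\chi=\omega=N$ using $(1+\gamma)N$ colors, with probability more than $1/2$, needs $\Omega(n/N)$ rounds. This holds even if the nodes know their coordinates.*

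*Proof.* Apply Lemma 5.1 to $G_{01}$. Let $V_1$ consist of the nodes at sites with $x\le\ell/2$, and let $V_2$ consist of those at sites with $x\ge\ell/2$. For $T\le\ell/2-3$, the $(T+1)$-neighborhood of $V_1$ is the same as in $G_{00}$, and that of $V_2$ is the same as in $G_{11}$. Since $n=\Theta(N\ell)$, the theorem follows from Lemma 5.2. $\square$

### 5.2 Quasi Unit Ball Graphs

With coordinates, a standard decomposition colors every $\lambda$-quasi unit ball graph in $\mathbb R^d$ with $(d+1)\chi$ colors. For $i=0,\dots,d$, remove from $\mathbb R^d$ all points that have a coordinate in $[2i,2i+2)$ modulo $2(d+1)$. What remains is a family of cubes at distance at least 2 from each other. Every point survives for some $i$, so every node can be assigned to a cube.

A cube is covered by $O_{d,\lambda}(1)$ cliques. The components induced by its nodes therefore have constant diameter and can be colored optimally in constant time. It remains to interleave the $d+1$ palettes.

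For UDGs with large $\chi$, Corollary 4.5 improves on this ratio of 3. We now show that no improvement holds for all $\lambda$.

Fix $d\ge1$ and $\varepsilon\in(0,1)$, and let $\alpha=\varepsilon/(d+1)$. Let $k$ be a large constant, and let $\ell$ be a multiple of 4. Divide the grid $[k\ell]^d$ into *boxes* of side $k$, indexed by $b\in[\ell]^d$. At each grid point $g$, put $N$ nodes $(g,u)$ with $u\in[N]$.

We equip the nodes with $2^d$ unrelated colorings, one for each $\xi\in\{0,1\}^d$. For each $\xi$ and each residue of $g$ modulo $2k$, choose an independent, uniformly random permutation $\pi_{g,\xi}$ of $[N]$. The *$\xi$-class* of $(g,u)$ is $\pi_{g,\xi}(u)$. Two nodes *agree on $\xi$* if they have the same $\xi$-class.

**Lemma 5.4.** *There are constants $k$ and $C$, depending only on $d$ and $\varepsilon$, such that for all large $N$ the permutations can be chosen as follows.*

*(a) For every box and all sets $S_\xi\subseteq[N]$ of size at least $\alpha N$, at least $(d+2)N$ nodes of the box have their $\xi$-class in $S_\xi$ for every $\xi$.*

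*(b) All but at most $C$ nodes of each box can be declared good, with the following property. Let $I$ be a set of at least two good nodes in a $2\times\dots\times2$ group of boxes, and suppose that every two nodes of $I$ agree on some index. Then there is one index on which all nodes of $I$ agree, and no two of them agree on any other index.*

*Proof.* Let $m=2^d$ and $\mu=(\alpha/2)^m$. Fix the sets $S_\xi$ and a grid point $g$. The sets $\pi_{g,\xi}^{-1}(S_\xi)$ are independent random subsets of $[N]$ of density at least $\alpha$. Intersect them one at a time, and apply Hoeffding's bound for sampling without replacement [11] at each step. The intersection has at least $\mu N$ elements, except with probability at most $me^{-\nu N}$, where $\nu=\alpha^2\mu/2$.

The $k^d$ grid points of a box are independent. For large $N$, the probability that at least half of them fail is thus at most $2^{k^d}(me^{-\nu N})^{k^d/2}$. There are at most $2^{mN}$ choices of the sets $S_\xi$, and there are $2^d$ boxes up to periodicity. Choose $k$ with $\nu k^d/2>m$ and $\mu k^d/2\ge d+2$. A union bound shows that (a) holds with probability tending to 1.

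For (b), consider the $(2k)^dN$ nodes of one period. Mark every pair that agrees on two different indices. Also mark every triple whose three pairs agree on three different indices. A given pair is marked with probability $O(N^{-2})$, and a given triple with probability $O(N^{-3})$. By Markov's inequality, at most a constant number $C$ of nodes are marked with probability at least $1/2$. Extend the marks periodically, and declare all unmarked nodes good.

A $2\times\dots\times2$ group of boxes contains each residue once. Hence every pair in $I$ agrees on exactly one index. In any triple from $I$, two of the three pairs agree on the same index, and by transitivity so does the third. It follows that all pairs in $I$ agree on the same index. $\square$

Call $\xi$ *available* in box $b$ if, for each coordinate $i$, we have $b_i\le3\ell/4$ when $\xi_i=0$ and $b_i>\ell/4$ when $\xi_i=1$. Two boxes *touch* if their indices differ by at most 1 in each coordinate. In particular, each box touches itself. Define a graph $G$ by joining any two distinct nodes in touching boxes, unless they agree on an index that is available in both boxes.

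Place $(g,u)$ at $g/(2k\sqrt d)$. Adjacent nodes are then at distance at most 1, and the nodes at one grid point form a clique. Thus $G$ is a $\lambda$-quasi unit ball graph with $\lambda=1/(3k\sqrt d)$. Let $G_\xi$ be the subgraph induced by the boxes in which $\xi$ is available. The $\xi$-classes color $G_\xi$ properly, so its chromatic number is $N$.

We use Lebesgue's covering theorem [12]: if a $d$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in $d+1$ of the sets.

**Lemma 5.5.** *For all large $N$, the graph $G$ cannot be colored with $(d+1-\varepsilon)N$ colors.*

*Proof.* Suppose that it can, and fix a box. If $\xi$ is available there, let $S_\xi$ be the set of $\xi$-classes that contain no two equally colored good nodes of the box. Otherwise, let $S_\xi=[N]$.

Assume that all $S_\xi$ have size at least $\alpha N$. By Lemma 5.4, more than $(d+1)N$ good nodes of the box have all their classes in these sets. Two of them have the same color. They are non-adjacent, so they agree on an available $\xi$, which contradicts the definition of $S_\xi$. Hence some available $\xi$ has $|S_\xi|<\alpha N$. Label the box with such a $\xi$.

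Regard the boxes as closed unit cubes that tile $[0,\ell]^d$. By the definition of availability, no label occurs on two opposite faces. By Lebesgue's theorem, there are $d+1$ boxes with different labels and a common point. They lie in one $2\times\dots\times2$ group.

In each of these boxes, with label $\xi$, choose a pair of equally colored good nodes from every $\xi$-class outside $S_\xi$. Suppose that two chosen pairs have the same color. Their nodes are pairwise non-adjacent, so every two of them agree on some index. By Lemma 5.4(b), the two pairs belong to the same index and the same class, and so they are the same pair.

The number of colors therefore exceeds $(d+1)(1-\alpha)N=(d+1-\varepsilon)N$, a contradiction. $\square$

**Theorem 5.6.** *Let $d\ge1$, and assume that the nodes know their coordinates. For every $\lambda>0$, the $\lambda$-quasi unit ball graphs in $\mathbb R^d$ can be colored with $(d+1)\chi$ colors in $O_{d,\lambda}(1)$ rounds.*

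*Conversely, for every $\varepsilon\in(0,1)$ there is a $\lambda>0$ such that for all large $N$, and for infinitely many $n$ for each such $N$, the following holds. Every randomized algorithm that colors each $n$-node $\lambda$-quasi unit ball graph with $\chi=N$ using $(d+1-\varepsilon)N$ colors, with error probability below $2^{-d}$, needs $\Omega_{d,\varepsilon}((n/N)^{1/d})$ rounds.*

*Proof.* The upper bound was shown at the start of this subsection. For the lower bound, let $V_\xi$ consist of the nodes in boxes $b$ with $b_i\le\ell/2+1$ when $\xi_i=0$ and $b_i>\ell/2$ when $\xi_i=1$. Every node and every edge of $G$ lies within some $V_\xi$. For $T\le\ell/4-3$, the $(T+1)$-neighborhood of $V_\xi$ is the same in $G$ and in $G_\xi$.

Pad each $G_\xi$ with distant isolated nodes so that it has $n=N(k\ell)^d$ nodes. The theorem now follows from Lemmas 5.1 and 5.5. $\square$

## 6. CONCLUSIONS

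For unit disk graphs of large clique number, an algorithm that runs for $O(\log^* n)$ rounds and sees no geometry has asymptotically the same worst-case guarantee as a central planner with a map and unlimited time. The proof uses more than bounded growth. It depends on the fact that non-edges in the plane can be sorted by direction.

On individual instances, a gap remains. For large $\chi$, the best approximation ratio that local algorithms can achieve on unit disk graphs lies between $1+\gamma$ and $c^*$. For quasi unit disk graphs with coordinates, it tends to 3 as the inner radius tends to 0.

We do not know the value of $c^*$ or the exact approximation ratio for unit disk graphs. For small $\omega$, the questions of [4] also remain open. An explicit version of Theorem 3.3 with a moderate error term would be a first step towards them.
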